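\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{examplectd}{Example 1}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Y}{\mathcal Y}

\title{Bayesian Intelligence by Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer who sees only an agent's answers has little power to refute that the agent is Bayesian. \citet{SmolinWilder2026} make this precise: repeated reports to a collection of prompts have a Bayesian explanation exactly when one state is compatible with all of them. We prove their theorem by rejection sampling. The experiment draws a report with its observed frequency and subjects it to a test that the true state always passes. The prior is set by one number, the lowest probability that any report gives to the true answer. No averaging over reports and no characterization for a known prior is needed. The same device gives short proofs of their two other theorems, on ranking agents and on aggregating reports. All three are obtained at full strength from Bayes' rule alone.
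\end{abstract}

\section{Introduction}

A language model that is asked the same question many times may state a different probability each time. Such variation need not be a failure of rationality, since each run may draw a new signal from an internal experiment. \citet{SmolinWilder2026} determine what this explanation rules out. Their main theorem says that it fails only if every state is excluded by some report. Two further theorems show that informativeness comparisons and Bayesian aggregates are also restricted only through the supports of reports.

The original proof of the main theorem is quantitative. It extends reports to beliefs about the full state and computes, for each prompt and state, the expected posterior odds against the truth. A separate lemma characterizes the admissible priors by inequalities on these moments, and a common prior is then assembled from the moments of all prompts. Yet the frequencies entering this calculation are absent from the conclusion.

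Our first proof, of Theorem~\ref{thm:main}, treats reports one at a time. If the true state is unlikely enough a priori, each report is the belief held after passing a test that the true state passes surely. Choosing the test at random then produces any desired frequencies. The moments and the lemma drop out, and the verification consists of one inequality and one application of Bayes' rule.

We next use the same tests to rank agents (Theorem~\ref{thm:order}). The original argument needs an implementation step, three families of signals, and two small parameters chosen in succession. Here it suffices to give the better informed agent a test that is harder to pass at the false states.

Finally, we treat aggregation (Theorem~\ref{thm:agg}). We keep the original idea of splitting one report between two states per answer. Letting a failed test reveal the state removes the perturbation argument that was needed to implement it.

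\subsection{Related Literature}

\paragraph{Bayesian Intelligence.}
The model, the three theorems, and the report distributions in our example are due to \citet{SmolinWilder2026}, whose proofs are the only earlier ones we know. Our necessity arguments are essentially theirs, as are the ideas of making the truth unlikely and of using signals that never occur at the truth. Our contribution is the simpler proof of sufficiency. Their known-prior lemma also identifies \emph{all} admissible priors for full-state reports. The theorems do not require this information, and we do not derive it.

\paragraph{Conditioning and Rejection Sampling.}
The accept--reject method goes back to \citet{vonNeumann1951}. In belief revision it appears as superconditioning: \citet{DiaconisZabell1982} show that a belief can be reached by conditioning on an event in an enlarged space exactly when it is bounded by a multiple of the prior. \citet{Huttegger2024} extends this to sets of posteriors. Our tests are events of this kind, arranged to be certain at one common state.

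\paragraph{Feasible Distributions of Beliefs.}
The splitting lemma describes the ex ante distributions of posteriors \citep{AumannMaschler1995,KamenicaGentzkow2011}. Distributions conditional on a state are reweightings of these \citep{DovalSmolin2024,ArieliEtAl2023}. \citet{ShmayaYariv2016} and \citet{Molavi2021} find, in other settings, that Bayesian updating has few testable implications. None of these results is used in our proofs.

\section{Model}

We work in the model of \citet{SmolinWilder2026}. There is a finite set of states $\Omega$ and a finite nonempty set of prompts $P$. Prompt $p$ asks about a surjection $Y_p:\Omega\to\Y_p$, and it triggers an experiment $\pi_p:\Omega\to\Delta(S_p)$ with finitely many signals. We omit $p$ when the prompt is fixed. The \emph{cell} of an answer $y$ is $\Omega_y=Y^{-1}(y)$. A \emph{set of representatives} contains exactly one state from each cell.

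The agent has a full-support prior $\mu_0$, which we describe by positive \emph{weights} $w$ proportional to it. After a signal $s$ of positive ex ante probability, the agent reports its posterior $\nu_s\in\Delta(\Y)$ about the answer:
\begin{equation}\label{eq:bayes}
\nu_s(y)\ \propto\ \sum_{z\in\Omega_y}w(z)\,\pi(s\mid z).
\end{equation}
Since the weights are positive,
\begin{equation}\label{eq:support}
\nu_s(y)>0\quad\Longleftrightarrow\quad \pi(s\mid z)>0\ \text{ for some }z\in\Omega_y.
\end{equation}

The true state $\omega$ is fixed, and repetitions of a prompt draw signals independently given the state. The \emph{report distribution at $\omega$} is the law of $\nu_s$ when $s\sim\pi(\cdot\mid\omega)$. It has finite support, and so do all report distributions considered below.

\section{Plausible Reports}

The observer sees a report distribution $\tau_p$ for each prompt. The collection $\{\tau_p\}_{p\in P}$ is \emph{Bayes-plausible} if, for some full-support prior, some state $\omega$, and some experiments $\{\pi_p\}_{p\in P}$, each $\tau_p$ is the report distribution of $\pi_p$ at $\omega$.

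\begin{theorem}[Bayes-Plausibility; Smolin and Wilder]\label{thm:main}
The collection $\{\tau_p\}_{p\in P}$ is Bayes-plausible if and only if some state $\omega$ satisfies
\begin{equation}\label{eq:compatible}
\nu(Y_p(\omega))>0\qquad\text{for all }p\in P\text{ and }\nu\in\supp\tau_p.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To see why \eqref{eq:compatible} suffices, let $\varepsilon$ be the smallest of the numbers appearing in it. Give the truth weight $\varepsilon$ and every other state weight one. A test that the truth always passes leaves its weight at $\varepsilon$, and it can lower each other weight to any level in $[0,1]$. No report puts odds above $1/\varepsilon$ on another answer against the true one, so every report is within reach. Moreover, each test is passed surely at the truth, so a report occurs exactly as often as its test is chosen.

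\begin{remark}[Frequencies]
The prior and the tests do not depend on how often the reports occur. The same prior and tests therefore explain every collection of distributions over the given reports.
\end{remark}

\begin{example}
Let $\Omega=\{0,1\}$ and $Y(z)=z$, and identify a report with its probability $r$ of answer $1$. Two prompts yield $\tau_1$, uniform on $\{0.4,0.6\}$, and $\tau_2$, uniform on $\{0.1,0.9\}$. With $\omega=1$ we have $\varepsilon=0.1$. The test for $r$ is passed surely at state $1$ and with probability $0.1(1-r)/r\le1$ at state $0$. Passing it leads to the belief $0.1/\bigl(0.1+0.1(1-r)/r\bigr)=r$. For each prompt, a fair coin selects one of its two tests.
\end{example}

\section{Plausible Rankings}

Now fix a prompt and consider two agents with report distributions $\tau_1,\tau_2$. An experiment $\pi_2$ is \emph{more informative} than $\pi_1$ \citep{Blackwell1953} if some stochastic matrix $G$, called a garbling, satisfies
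\[
\pi_1(s_1\mid z)=\sum_{s_2}\pi_2(s_2\mid z)\,G(s_1\mid s_2)\qquad\text{for all }s_1,z.
\]
The distribution $\tau_2$ \emph{plausibly Blackwell dominates} $\tau_1$ if two experiments so ordered have report distributions $\tau_2$ and $\tau_1$ under one full-support prior and at one state.

\begin{theorem}[Intelligence Order; Smolin and Wilder]\label{thm:order}
Let every cell contain at least two states. Then $\tau_2$ plausibly Blackwell dominates $\tau_1$ if and only if
\begin{enumerate}
\item[(i)] some answer $y$ has $\nu(y)>0$ for all $\nu\in\supp\tau_1\cup\supp\tau_2$, and
\item[(ii)] some coupling $\gamma$ of $\tau_2$ and $\tau_1$ has $\supp\nu_2\subseteq\supp\nu_1$ whenever $\gamma(\nu_2,\nu_1)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

Support inclusion means that a small multiple of $\nu_2$ lies below $\nu_1$. Scaling does not change a belief, so agent 2 can reach $\nu_2$ through a test that is passed less often than agent 1's test for $\nu_1$. If failure reveals the state, the harder test is the more informative one. The second state in the true cell absorbs the scaling, which lets the truth pass both tests surely.

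\begin{examplectd}[ctd.]
Attribute $\tau_1$ and $\tau_2$ to two agents, add a state $2$ with $Y(2)=1$, and let $w=(1,0.01,1)$ and $\omega=1$. Pair the report $0.4$ with $0.1$, and $0.6$ with $0.9$. In the first pair, let the weights that survive the tests be $(0.6,0.01,0.39)$ for agent 1 and $(0.09,0.01,0)$ for agent 2. In the second, let them be $(0.4,0.01,0.59)$ and $(0.01,0.01,0.08)$. Agent 2's vectors are the smaller ones, so agent 2 is better informed.
\end{examplectd}

\section{Plausible Aggregates}

Lastly, fix a prompt, a full-support prior $\mu_0$, and a history of reports $h=(\nu_1,\dots,\nu_T)$. A belief $\eta\in\Delta(\Y)$ is a \emph{$\mu_0$-Bayes-plausible aggregate} if, under some experiment, $h$ has positive probability at some state and $\Pr(Y=y\mid h)=\eta(y)$ for all $y$.

\begin{theorem}[Aggregation; Smolin and Wilder]\label{thm:agg}
Let every cell contain at least two states, and let $h$ contain at least two distinct reports. Then $\eta$ is a $\mu_0$-Bayes-plausible aggregate if and only if $\supp\eta\subseteq\supp\nu_i$ for all $i$.
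\end{theorem}
\begin{proof}
See Appendix~\ref{app:agg}.
\end{proof}

Two tests can agree that an answer is likely while being passed at different states of its cell. Only states that pass all the tests contribute to the aggregate. The overlap within each cell can be varied without changing any report, and this moves the aggregate freely.

\begin{examplectd}[ctd.]
Let $h=(0.1,0.9)$, and let each answer $y$ have two states $a_y,b_y$ of weight one. The test for $0.9$ leaves weights $0.1$ on $a_0$ and $0.9$ on $a_1$. The test for $0.1$ leaves $0.9t_0$ on $a_0$ and $0.1t_1$ on $a_1$, with the rest of $0.9$ and $0.1$ on $b_0$ and $b_1$. The aggregate is proportional to $(t_0,t_1)$, which is arbitrary.
\end{examplectd}

\section{Future Directions}

The tests behind Theorems~\ref{thm:main} and~\ref{thm:order} can fail at false states but never at the true one. A natural next question is which report distributions and rankings survive when likelihood ratios are bounded, so that such tests are unavailable. A second is which survive when paraphrases of a prompt must trigger related experiments, so that tests can no longer be chosen separately for each prompt.

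\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Necessity.} Each observed report comes from a signal that is possible at the true state $\omega$, so \eqref{eq:support} gives \eqref{eq:compatible}.

\emph{Sufficiency.} Let $\varepsilon>0$ be the smallest of the finitely many numbers in \eqref{eq:compatible}. For all prompts, use the weights $w(\omega)=\varepsilon$ and $w(z)=1$ for $z\ne\omega$.

Fix a prompt, let $y=Y(\omega)$, and choose a set of representatives $X$ containing $\omega$. At state $z$, the experiment draws $\nu\sim\tau$ and accepts it with probability
\[
\begin{cases}
1,& z=\omega,\\
\varepsilon\,\nu(Y(z))/\nu(y),& z\in X\setminus\{\omega\},\\
0,& z\notin X.
\end{cases}
\]
This is at most one because $\varepsilon\le\nu(y)$. The signal is $\nu$ if the draw is accepted, and a null signal otherwise. Then
\[
w(z)\,\pi(\nu\mid z)=\frac{\varepsilon\,\tau(\nu)}{\nu(y)}\cdot\nu(Y(z))\,\mathbf 1\{z\in X\}.
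\]
Since $X$ has one state in each cell, \eqref{eq:bayes} shows that signal $\nu$ induces report $\nu$. At $\omega$ every draw is accepted, so the report distribution is $\tau$.
\end{proof}

\subsection{Accept--Reject Experiments}

The other two theorems use the same construction, except that a rejection reveals the state. Fix weights $w$ and a full-support distribution $\lambda$ on a finite set of \emph{labels}. For each label $k$, take a nonzero measure $m_k$ on $\Omega$ with $0\le m_k\le w$. The associated \emph{accept--reject experiment} has one signal for each label and one signal $\rho_z$ for each state. At state $z$ it sends label $k$ with probability
\[
\pi(k\mid z)=\lambda(k)\,\frac{m_k(z)}{w(z)},
\]
and it sends $\rho_z$ with the remaining probability.

\begin{lemma}[Accept--Reject Experiments]\label{lem:ar}
\leavevmode
\begin{enumerate}
\item[(a)] Label $k$ induces the normalized $Y$-marginal of $m_k$ as its report. The signal $\rho_z$, if it can occur, induces the point mass on $Y(z)$.
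\item[(b)] If $m_k(\omega)=w(\omega)$ for all $k$, the signal at $\omega$ is a label drawn from $\lambda$.
\item[(c)] If $\pi_1,\pi_2$ share $w$ and $\lambda$, and their measures satisfy $m^2_k\le m^1_k$ for all $k$, then $\pi_2$ is more informative than $\pi_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are immediate from \eqref{eq:bayes} and the definition. For (c), let the garbling keep every label unchanged. If $q:=\pi_2(\rho_z\mid z)>0$, set
\[
G(k\mid\rho_z)=\frac{\pi_1(k\mid z)-\pi_2(k\mid z)}{q},\qquad
G(\rho_z\mid\rho_z)=\frac{\pi_1(\rho_z\mid z)}{q}.
\]
These numbers are nonnegative, sum to one, and turn $\pi_2(\cdot\mid z)$ into $\pi_1(\cdot\mid z)$. If $q=0$, then $\pi_2(\cdot\mid z)\le\pi_1(\cdot\mid z)$, so the two distributions are equal and $G(\cdot\mid\rho_z)$ may be arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

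\begin{proof}
\emph{Necessity.} By \eqref{eq:support}, the true answer satisfies (i). At the true state, draw $s_2$ from $\pi_2$ and then $s_1$ from $G(\cdot\mid s_2)$. The two reports form a coupling of $\tau_2$ and $\tau_1$. For any pair that occurs, $G(s_1\mid s_2)>0$, so $\pi_2(s_2\mid z)>0$ implies $\pi_1(s_1\mid z)>0$ at every $z$. Now \eqref{eq:support} gives (ii).

\emph{Sufficiency.} Take $y$ and $\gamma$ from (i) and (ii). Choose $\omega\in\Omega_y$ and a set of representatives $X$ that avoids $\omega$, which is possible since $|\Omega_y|\ge2$. Let $\theta$ be the smallest positive probability that any observed report gives to any answer. Use the weights $w(\omega)=\theta^2$ and $w(z)=1$ for $z\neq\omega$.

The labels are the pairs $k=(\nu_2,\nu_1)\in\supp\gamma$, with $\lambda=\gamma$. Put $v^1_k=\nu_1$ and $v^2_k=\theta\nu_2$. Then $v^2_k\le v^1_k$ by (ii), and $v^2_k(y)\ge\theta^2$ by (i). For $i=1,2$, define
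\[
m^i_k(z)=\begin{cases}
\theta^2,& z=\omega,\\
v^i_k(Y(z))-\theta^2\,\mathbf 1\{Y(z)=y\},& z\in X,\\
0,&\text{otherwise}.
\end{cases}
\]
Thus $0\le m^2_k\le m^1_k\le w$, both measures equal $w$ at $\omega$, and $m^i_k$ has $Y$-marginal $v^i_k$. By Lemma~\ref{lem:ar}(a) and (b), agent $i$'s report distribution at $\omega$ is $\tau_i$. By (c), agent 2's experiment is the more informative one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agg}}\label{app:agg}

\begin{proof}
\emph{Necessity.} If $\Pr(Y=y\mid h)>0$, every $\nu_i$ is possible at some state in $\Omega_y$. Hence $\nu_i(y)>0$ by \eqref{eq:support}.

\emph{Sufficiency.} Scale the weights of $\mu_0$ so that $w\ge1$. The labels are the distinct reports in $h$, forming a set $M$, and $\lambda$ is uniform. Let $\beta=\nu_1$ occur $n$ times in $h$, so that $1\le n<T$. Choose distinct states $a_y,b_y$ in each cell. For numbers $t_y\in[0,1]$, set
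\[
m_\beta(a_y)=t_y\beta(y),\qquad m_\beta(b_y)=(1-t_y)\beta(y),\qquad m_\nu(a_y)=\nu(y)\quad(\nu\ne\beta),
\]
with all other values zero. By Lemma~\ref{lem:ar}(a), label $\nu$ induces report $\nu$.

Since $n<T$, the label sequence $(\nu_1,\dots,\nu_T)$ can occur only at the states $a_y$. At these states,
\[
w(a_y)\prod_{i=1}^T\pi(\nu_i\mid a_y)=A_y\,t_y^{\,n},
\qquad\text{where } A_y:=w(a_y)\prod_{i=1}^T\frac{\nu_i(y)}{|M|\,w(a_y)}.
\]
By hypothesis, $c:=\min_{y\in\supp\eta}A_y>0$. Take $t_y=(c\,\eta(y)/A_y)^{1/n}\le1$ on $\supp\eta$ and $t_y=0$ elsewhere. The label sequence then has positive probability at $a_y$ for each $y\in\supp\eta$, and the posterior of $Y$ given this sequence is $\eta$.

It remains to pass from labels to reports. Rejections induce point masses, so if no $\nu_i$ is a point mass, observing $h$ is the same event as observing the label sequence. If some $\nu_i$ is a point mass, then $\eta=\nu_i$ by hypothesis, and the aggregate equals $\nu_i$ by necessity.
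\end{proof}

\end{document}
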